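# SEMI-SUPERVISED INFERENCE FOR THE VARIANCE WITHOUT A FOURTH MOMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled covariates can shorten confidence intervals for the variance of a response in high-dimensional regression, provided that the covariates have more than four moments. We ask what happens when they have only $q\in(2,4)$ moments, so that the sample variance is no longer $\sqrt n$ consistent. We determine the minimax rate, with no logarithmic gap, in terms of the two sample sizes, the sparsity and the size of the misspecification. We also determine it when the mean and covariance of the covariates are known exactly but the unlabeled records are unavailable. The two rates differ: polynomially many records can be worth more than the exact covariance matrix, by a power of $n$. The optimal estimator replaces the fitted value by a bounded instrument learned from the records. It gives normal confidence intervals up to the boundary at which $\sqrt n$ estimation becomes impossible.

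Keywords: Heavy tails, Bounded instrument, Model-lean, Minimax rate.

## 1. INTRODUCTION

The variance of a response sets the scale on which effect sizes and signal-to-noise ratios are reported. When covariates such as incomes or counts have heavy tails, the response inherits them, and part of its variance comes from individuals too rare to appear in a small labeled sample. A large unlabeled sample does contain those individuals, so it should be especially valuable in this setting.

Zhang and Bradic (2022) constructed cross-fitted semi-supervised estimators of the mean and the variance of the response. Both are asymptotically normal whenever the slope is estimated consistently. Their result for the mean requires $2+c$ moments of the covariates, while that for the variance requires $4+c$. Yet with abundant unlabeled data, their limiting variance for the latter is
$$\operatorname{Var}\{\varepsilon^2+2\varepsilon\,\beta^{*\top}(X-\mu)\},$$
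in which the covariates appear only to the second power. Their estimator also uses the unlabeled sample only through its mean and covariance. This suggests two questions. Is the fourth moment of the covariates needed? Is anything lost by keeping only two moments of the unlabeled data?

We answer both. Suppose that the covariates have $q\in(2,4)$ moments, the noise has four conditional moments, and the slope has $s$ nonzero entries out of $p$. From $n$ labeled observations alone, the best rate is $n^{-(1-2/q)}$. With information about the covariates, the rate $n^{-1/2}$ is attainable if and only if $s\log p=O(n^{a})$, where $a$ is as follows.

| Information about the covariates | Linear model may be misspecified | Linear model is correct |
|---|---|---|
| Exact mean and covariance | $2-4/q$ | $\max(1/2,\ 2-4/q)$ |
| Sufficiently many unlabeled records | $(3q-6)/(2q-2)$ | $3/2-2/q$ |

For $q=3$, the first row reads $2/3,\ 2/3$ and the second reads $3/4,\ 5/6$. All four exponents tend to one as $q\uparrow4$. Thus the fourth moment can be dropped, but consistency of the slope is then not enough. The second row exceeds the first for every $q$, and the number of records it needs is polynomial in $n$, even when $p$ is not.

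**1.1. Related Work.** Semi-supervised estimation of the mean by least squares is due to Zhang, Brown and Cai (2019). The closest work to ours is Zhang and Bradic (2022). We show that their variance estimator is rate optimal among procedures based on two moments when the model may be misspecified, and that the records allow a faster rate.

Cai and Guo (2020) found the minimax rate for the explained variance under sub-Gaussian designs, treating a known covariance as the case of infinitely many unlabeled observations. For a signal of constant size, their rate does not depend on the unlabeled sample. Verzelen and Gassiat (2018) study the value of a known covariance under Gaussian designs. Livne, Azriel and Goldberg (2022) use a known covariate distribution to improve estimates of the signal level. The semi-supervised U-statistics of Kim et al. (2024) cover the variance when the kernel is square integrable, which again requires a fourth moment. We know of no earlier minimax theory for the semi-supervised variance below four moments.

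**1.2. Notation.** We write $\|\cdot\|_{L_\alpha}$ for the norm of a random variable and $[x]_T=\max\{-T,\min(x,T)\}$. Throughout,
$$\gamma=1-2/q,\qquad d=s\log p,\qquad r=\min\{1,\sqrt{d/n}\}.$$
Constants in $\lesssim$ and $\asymp$ depend only on the fixed quantities $q,M,\zeta,K$ introduced below. All other parameters, including the distribution of the data, may vary as $n\to\infty$.

**1.3. Organization.** Section 2 constructs the estimator. Section 3 gives the minimax rate and asymptotic normality. Section 4 treats a known mean and covariance, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. ESTIMATION OF THE VARIANCE

We observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, and further independent copies $X_{n+1},\dots,X_{n+m}$ of $X$. Let $\mu=\mathbb EX$ and $C=\operatorname{Cov}X$. The population least squares projection is
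$$Y=\theta+\beta^{*\top}(X-\mu)+\varepsilon,\qquad \mathbb E\varepsilon=0,\quad \mathbb E\varepsilon X=0.$$
We do not assume that $\mathbb E(\varepsilon\mid X)=0$. The target is $\sigma_Y^2=\beta^{*\top}C\beta^*+\sigma_\varepsilon^2$, where $\sigma_\varepsilon^2=\mathbb E\varepsilon^2$. To remove the unknown means we use differences of two independent observations, $D=X-X'$ and $e=\varepsilon-\varepsilon'$.

**2.1. From the fitted value to an instrument.** Split the labeled sample into a fixed number $K\ge2$ of folds $I_k$ of size $N$. For fold $k$, let $\hat\beta$ be a slope computed from the other labeled folds. Let $\psi:\mathbb R^p\to\mathbb R$ be an odd function computed without $I_k$, which we call the instrument. For $i,j\in I_k$, put
$$\hat e_{ij}=Y_i-Y_j-\hat\beta^\top(X_i-X_j),\qquad h_{ij}=\hat e_{ij}^2+2\psi(X_i-X_j)\hat e_{ij}.$$
With $\hat C$ the unbiased sample covariance of the unlabeled data, define
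$$\hat\sigma_Y^{2(k)}=\hat\beta^\top\hat C\hat\beta+\frac1{2N(N-1)}\sum_{i\ne j\in I_k}h_{ij},\qquad \hat\sigma_Y^2=\frac1K\sum_{k=1}^K\hat\sigma_Y^{2(k)}.\tag{1}$$
The *linear instrument* $\psi(x)=\hat\beta^\top x$ gives the estimator of Zhang and Bradic, with centering done within folds.

The instrument serves to estimate $2\hat\beta^\top C\Delta$, where $\Delta=\beta^*-\hat\beta$. The linear instrument does so through $(\hat\beta^\top D)(\Delta^\top D)$, which can have infinite variance however small $\Delta$ is. Under a correct model, any other instrument is equally free of bias if its *imbalance*
$$\Gamma(\psi)=2C\hat\beta-\mathbb E\{\psi(D)D\}$$
vanishes. The convex set $\{\mathbb E\psi(D)D:|\psi|\le T\}$ has support function $a\mapsto T\,\mathbb E|a^\top D|$. For a well-conditioned design with more than two moments, it therefore contains a ball of radius proportional to $T$. A bounded instrument with no imbalance thus exists, but it depends on more than the covariance of $X$.

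**2.2. Learning a bounded instrument.** Choose a level $T$ and a finite dictionary $\mathcal A=-\mathcal A$ of unit vectors along which the imbalance should be small. Put
$$J=\lfloor m/2\rfloor,\qquad D_t=X_{n+2t}-X_{n+2t-1},\qquad \eta=(\log|\mathcal A|/J)^{2/q}.$$
Start with weights $W_1(a)=1$ for $a\in\mathcal A$. At step $t=1,\dots,J$, let $u_t$ be the unit vector in the direction of $\sum_aW_t(a)a$, or zero if that sum vanishes. Then set
$$\psi_t(x)=\big[(\hat\beta+T^{1-q/2}u_t)^\top x\big]_T,\tag{2}$$
$$g_t(a)=\{\hat\beta^\top D_t-\psi_t(D_t)\}\,a^\top D_t,\qquad W_{t+1}(a)=W_t(a)\exp\{[\eta g_t(a)]_1\}.\tag{3}$$
The *bounded instrument* is $\psi=J^{-1}\sum_t\psi_t$. The weights track the directions in which clipping has removed covariance, and the tilt in (2) restores it.

**2.3. Confidence intervals.** For $i\in I_k$, let $\hat\phi_i=(N-1)^{-1}\sum_{j\in I_k\setminus\{i\}}h_{ij}$. Let $\hat v$ be the average over folds of the sample variance of the $\hat\phi_i$. Our interval is
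$$\hat\sigma_Y^2\pm z_{1-\alpha/2}\sqrt{\hat v/n}.\tag{4}$$

## 3. ASYMPTOTIC THEORY

Fix $q\in(2,4)$, $M\ge4$ and $\zeta\in(0,1/2)$.

**Condition 1.** $\lambda_{\min}(C)\ge1/M$, $\|\beta^*\|_2\le M$, and $\|a^\top(X-\mu)\|_{L_q}\le M\|a\|_2$ for all $a$.

**Condition 2.** Almost surely, $\mathbb E(\varepsilon^4\mid X)\le M^4$ and $|\mathbb E(\varepsilon\mid X)|\le\omega$, where $0\le\omega\le M$.

**Condition 3.** $m\ge n$, $p\ge n$ and $2\le s\le p^\zeta$.

Condition 2 says that the heavy tails of $Y$ come from the covariates. It allows heteroscedasticity. The value $\omega=0$ describes a correct linear model, while $\omega=M$ adds nothing to the conditional moment bound. Let $\mathcal P(s,\omega)$ be the class of laws that satisfy Conditions 1 and 2 and have $\|\beta^*\|_0\le s$.

We call $\mathcal R$ the *minimax rate* if two statements hold. First, some estimator has error $O_P(\mathcal R)$ uniformly over the class. Second, there is $c>0$ such that, for large $n$, every estimator has error at least $c\mathcal R$ with probability at least $1/4$ under some law in the class.

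**Theorem 1.** *Under Condition 3, the minimax rate for $\sigma_Y^2$ over $\mathcal P(s,\omega)$ is*
$$\mathcal R=\frac1{\sqrt n}+\frac1{m^\gamma}+r\min\Big(\frac1n,\frac dm\Big)^{\gamma}+\frac{r^2}{n^\gamma}+\omega^{\frac{4-q}{q+2}}\Big(\frac{r^2}n\Big)^{\frac{q-1}{q+2}}.\tag{5}$$
*It is attained by an estimator of the form (1). The first, fourth and fifth terms remain lower bounds when the law of $X$ is known.*

**3.1. Theoretical background.** The mean of a variable with $q/2$ moments can be estimated at rate $n^{-\gamma}$ and no faster (Devroye et al., 2016). This is the rate of the sample variance, and it is the order of (5) at $m=n$. It also explains the term $m^{-\gamma}$.

The last three terms arise because a part of the slope, of size $r$, cannot be located. On rare events this part may covary with the known part of the signal. The unlabeled data reveal this only when they contain about $d$ such events, which gives the third term. The hidden part may also have a large variance on events that the labeled sample misses, which gives the fourth. Finally, it acts as large noise on the extreme observations that are labeled, and so conceals misspecification there. This gives the fifth.

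Our tools have several precedents. Clipping and then recalibrating a linear score is classical in bounded-influence regression (Krasker and Welsch, 1982). Bounded balancing weights appear in Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). The recursion (2)–(3) is multiplicative weights against a responding player (Freund and Schapire, 1999), with a truncation in the manner of Catoni (2012). Related games are used by Trevisan, Tulsiani and Vadhan (2009) to match a family of tests, and by Chernozhukov et al. (2021) to learn Riesz representers. Our initial slope follows the median-of-means method of Lugosi and Mendelson (2020). The lower bounds use sparse mixtures as in Ingster, Tsybakov and Verzelen (2010), and a Hermite expansion as in Diakonikolas, Kane and Stewart (2017).

**3.2. $\sqrt n$ consistency.** The upper bound comes from an expansion that applies to any slope estimator. Let $|\Delta|_{\mathcal A}$ be the least $\lambda\ge0$ such that $\Delta$ lies within Euclidean distance $1/n$ of $\lambda\operatorname{conv}(\mathcal A)$.

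**Condition 4.** In every fold, $\|\hat\beta\|_2\le M$, $\|\Delta\|_2=O_P(r_n)$ and $|\Delta|_{\mathcal A}=O_P(\bar r_n)$.

**Theorem 2.** *Let Conditions 1, 2 and 4 hold, and put $\phi_i=\varepsilon_i^2+2\varepsilon_i\beta^{*\top}(X_i-\mu)-\sigma_\varepsilon^2$. Then*
$$\hat\sigma_Y^2-\sigma_Y^2=\frac1n\sum_{i=1}^n\phi_i+O_P(\mathcal E).$$
*For the linear instrument, $\mathcal E=n^{-1}+m^{-\gamma}+r_nn^{-\gamma}$. For the bounded instrument with $T\ge T_0$, where $T_0$ depends only on $q$ and $M$,*
$$\mathcal E=\frac1n+\frac1{m^\gamma}+\frac{r_n^2}{n^\gamma}+\bar r_n\Big(\frac{\log|\mathcal A|}m\Big)^\gamma+\omega T^{1-q}+\frac{r_nT^{2-q/2}+T^{1-q/2}}{\sqrt n}.\tag{6}$$

With the bounded instrument, the slow rate $n^{-\gamma}$ is multiplied by $r_n^2$ instead of $r_n$. No sparsity of $C^{-1}$ is assumed. If $\mathcal A$ consists of the signed coordinate vectors, then $|\Delta|_{\mathcal A}\le\|\Delta\|_1$, and (1) can be computed in polynomial time from the fitted slopes.

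Requiring the last two terms of (5) to be $O(n^{-1/2})$ gives the second row of the table in Section 1. The other terms give the number of records that is necessary and sufficient. It is $m\gtrsim n^{1/(2\gamma)}$, together with $m\gtrsim d^{1+1/(2\gamma)}$ once $d\gg n^{2\gamma}$. For $q=3$, this requirement jumps from $n^{3/2}$ to more than $n^{5/3}$ as $d$ passes the order $n^{2/3}$.

**3.3. Asymptotic normality.** Clipping does not change the limiting distribution.

**Theorem 3.** *In the setting of Theorem 2, suppose that $\mathcal E=o(n^{-1/2})$, that $\mathbb E|\varepsilon|^{4+c}$ is bounded for some $c>0$, and that $v=\operatorname{Var}\phi_1$ is bounded away from zero. Then*
$$\sqrt{n/v}\,(\hat\sigma_Y^2-\sigma_Y^2)\xrightarrow{d}\mathcal N(0,1),\qquad \hat v=v+o_P(1),$$
*so (4) has asymptotic coverage $1-\alpha$. For the estimator of Theorem 1, the condition on $\mathcal E$ holds whenever the last four terms of (5) are $o(n^{-1/2})$.*

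This is the limit that Zhang and Bradic obtain under $4+c$ moments when $n/m\to0$. By Theorem 1, no estimator is uniformly $\sqrt n$ consistent if any of those four terms is of larger order than $n^{-1/2}$.

## 4. KNOWN MEAN AND COVARIANCE

Suppose now that the statistician receives the labeled sample and the exact values of $\mu$ and $C$, but no unlabeled records. This is the information available to a procedure based on two moments in the limit $m=\infty$.

**Theorem 4.** *Let $p\ge n$ and $2\le s\le p^\zeta$. In this experiment, the minimax rate over $\mathcal P(s,\omega)$ is*
$$\mathcal R_{\rm mom}=\frac1{\sqrt n}+\min\Big\{\frac r{n^\gamma},\ r^2+\omega^{\frac{4-q}{q+2}}r^{\frac{4(q-1)}{q+2}}\Big\}.\tag{7}$$

Since $r\ge n^{-1/2}\ge n^{-(q+2)/(3q)}$, we have $r^{4(q-1)/(q+2)}\ge rn^{-\gamma}$. For $\omega\asymp1$, the rate is therefore $n^{-1/2}+rn^{-\gamma}$, and the estimator of Zhang and Bradic attains it. For $\omega=0$, it is $n^{-1/2}+r\min(r,n^{-\gamma})$. These two cases give the first row of the table.

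For example, take $q=3$, $\omega=0$ and $s\log p\asymp n^{5/6}$. The best rate is $n^{-1/3}$ from the labeled sample alone, $n^{-5/12}$ with the exact mean and covariance, and $n^{-1/2}$ with $n^{25/12}$ unlabeled records.

## 5. DISCUSSION

Below four moments, unlabeled data change the rate at which the variance can be estimated, and their first two moments do not capture their full value. The records are needed to find a bounded function that covaries with the covariates as the fitted value does.

The results have two main limitations. The tuning that attains (5) and (7) uses $q,M,s$ and $\omega$, and we have not studied adaptation. Also, the slope and dictionary used for the sharp rates require a search over sparse vectors. Theorem 2 covers tractable alternatives, but we do not claim that they attain every term of (5).

## APPENDIX A. PROOFS OF THE MAIN RESULTS

Expectations and norms involving the generic pair $(D,e)$ hold $\hat\beta$ and $\psi$ fixed. Conditions 1 and 2 give
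$$\mathbb EDD^\top=2C,\quad \|a^\top D\|_{L_q}\le2M\|a\|_2,\quad \mathbb EeD=0,\quad |\mathbb E(e\mid D)|\le2\omega,\quad \mathbb E(e^4\mid D)\le16M^4.$$
We first prove four lemmas.

**Lemma 1.** *Let $\mathbb Uf$ be the average of a kernel $f$ over the ordered pairs of $N\ge2$ independent, identically distributed observations. For $1\le\alpha\le2$,*
$$\|\mathbb Uf-\mathbb Ef\|_{L_\alpha}\lesssim N^{1/\alpha-1}\|f\|_{L_\alpha}.$$

*Proof.* As in Hoeffding (1963), $\mathbb Uf$ is an average over permutations of means of $\lfloor N/2\rfloor$ independent copies of $f$. For independent centered variables, $\mathbb E|\sum Z_i|^\alpha\le2\sum\mathbb E|Z_i|^\alpha$ (von Bahr and Esseen, 1965). Apply this to each mean and use the triangle inequality. ∎

**Lemma 2.** *Let Conditions 1 and 2 hold, fix $\hat\beta$ with $\|\hat\beta\|_2\le M$, and let $T\ge T_0$.*

*(a) The bounded instrument $\psi$, and each $\psi_t$, satisfies*
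$$\|\psi(D)a^\top D\|_{L_2}\lesssim T^{2-q/2}\|a\|_2,\quad \|\psi(D)-\hat\beta^\top D\|_{L_2}\lesssim T^{1-q/2},\quad |\mathbb Ee\psi(D)|\lesssim\omega T^{1-q}.$$

*(b) Run the recursion with any $\eta>0$ and any feedback $g_t(a)$ that, given the past, has mean $a^\top\Gamma(\psi_t)$ and absolute moment of order $\alpha\in(1,2]$ at most $B$. Then (a) still holds, and*
$$\mathbb E\max_{a\in\mathcal A}|a^\top\Gamma(\psi)|\le\frac{2\log|\mathcal A|}{\eta J}+2B\eta^{\alpha-1}.$$
*For the choices of Section 2.2, this is $O\{(\log|\mathcal A|/m)^\gamma\}$.*

*Proof.* Take $T_0\ge1$. Put $H=T^{1-q/2}\le1$ and $Z=(\hat\beta+Hu_t)^\top D$, so that $\psi_t(D)=[Z]_T$ and $\|Z\|_{L_q}\lesssim1$. We repeatedly use
$$|Z-[Z]_T|\le|Z|^lT^{1-l},\qquad l\ge1.\tag{8}$$

(a) By convexity it suffices to treat $\psi_t$. Let $q'=2q/(q-2)>q$. Then $\|[Z]_T\|_{L_{q'}}\lesssim T^{1-q/q'}=T^{2-q/2}$, and Hölder's inequality gives the first bound. The second follows from (8) with $l=q/2$. For the third, $\mathbb EeZ=0$ implies $|\mathbb Ee[Z]_T|\le2\omega\,\mathbb E|Z-[Z]_T|$, and we use (8) with $l=q$.

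(b) If $u_t\ne0$, then (8) with $l=q-1$ and Hölder's inequality give
$$u_t^\top\Gamma(\psi_t)=-2Hu_t^\top Cu_t+\mathbb E\{(Z-[Z]_T)u_t^\top D\}\le-2H/M+cH^2.$$
This is nonpositive when $T_0$ is large. Hence $\sum_aW_t(a)\,a^\top\Gamma(\psi_t)\le0$ at every step.

For every real $x$, we have $\exp([x]_1)\le1+x+|x|^\alpha$. This follows from $e^x\le1+x+x^2$ when $|x|\le1$, and is immediate otherwise. Writing $\mathbb E_{t-1}$ for expectation given the past, we obtain
$$\mathbb E_{t-1}\exp\{\pm[\eta g_t(a)]_1\}\le1\pm\eta\,a^\top\Gamma(\psi_t)+B\eta^\alpha.$$
Multiply the version with the plus sign by $W_t(a)$, sum over $a$, and iterate. This gives
$$\mathbb E\sum_aW_{J+1}(a)\le|\mathcal A|\exp(JB\eta^\alpha).$$
Since $\sum_t\Gamma(\psi_t)=J\Gamma(\psi)$, the version with the minus sign and $1+x\le e^x$ give
$$\mathbb E\big[\exp\{\eta Ja^\top\Gamma(\psi)\}/W_{J+1}(a)\big]\le\exp(JB\eta^\alpha)$$
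for each $a$. By Cauchy–Schwarz,
$$\mathbb E\sum_a\exp\{\eta Ja^\top\Gamma(\psi)/2\}\le|\mathcal A|\exp(JB\eta^\alpha).$$
Jensen's inequality and $\mathcal A=-\mathcal A$ prove the bound. The feedback (3) has the required mean, and Cauchy–Schwarz gives $B\lesssim1$ for $\alpha=q/2$. Substituting the value of $\eta$ proves the last claim. ∎

Let $\mathcal B$ be a $1/n$-net of minimal size in $\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le M\}$. Let $\mathcal A_s$ consist of the normalized differences of distinct points of $\mathcal B$. Since $|\mathcal B|\le p^s(3Mn)^s$, we have $\log|\mathcal A_s|\lesssim d$ when $p\ge n$.

**Lemma 3.** *Let $p\ge n$ and $d\le c_0n$, where $c_0$ is a small constant. From $\lfloor n/3\rfloor$ labeled observations one can construct $\hat\beta\in\mathcal B$ such that $\|\Delta\|_2$ and $|\Delta|_{\mathcal A_s}$ are $O_P(r)$, uniformly over $\mathcal P(s,\omega)$.*

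*Proof.* Form disjoint pairs of observations. Divide them into $L$ blocks, where $L$ is the least odd integer above $8(\log|\mathcal A_s|+d)$. Each block has $\ell\asymp n/d$ pairs. Let $F_b(a,\beta)$ be the mean of $(a^\top D)(Y-Y'-\beta^\top D)$ in block $b$, and let $\hat\beta$ minimize
$$F(\beta)=\max_{a\in\mathcal A_s}\operatorname{median}_bF_b(a,\beta)$$
over $\mathcal B$. Choose $\beta^\circ\in\mathcal B$ within $1/n$ of $\beta^*$.

For fixed $a$, we have $\mathbb E|F_b(a,\beta^\circ)|\lesssim\ell^{-1/2}+n^{-1}\lesssim r$. By the von Bahr–Esseen inequality, the block mean of $(a^\top D)^2$ differs from $2a^\top Ca$ by $O(\ell^{-\gamma})$ in $L_1$. Call a block good if $|F_b(a,\beta^\circ)|\le cr$ and this block mean is at least $1/M$. For $c$ large and $c_0$ small, each block is good with probability at least $3/4$. By Hoeffding's inequality, every $a$ has a majority of good blocks, except with probability $|\mathcal A_s|e^{-L/8}\le e^{-d}$.

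On this event, $F(\beta^\circ)\le cr$. For $\beta\ne\beta^\circ$, the direction $a=(\beta^\circ-\beta)/\|\beta^\circ-\beta\|_2$ gives $F(\beta)\ge\|\beta^\circ-\beta\|_2/M-cr$. Thus $\|\beta^\circ-\hat\beta\|_2\le2Mcr$, which implies both claims. ∎

All lower bounds use the following family. Draw a type $j$ from a set of at most four types, with probabilities $\pi_j$. Independently, draw a uniform sign $S$ and $Z\sim\mathcal N(0,1)$. For a unit vector $u\in\mathbb R^{p-1}$ with $s-1$ nonzero entries, let
$$G\mid(j,S,Z)\sim\mathcal N(\nu_jSu,\ I-\nu_j^2uu^\top),$$
$$X=\xi_j(S,G),\qquad Y=(1+b)\xi_jS+\rho\,\xi_ju^\top G+\delta_jS+\sigma Z.$$
Put $\omega'=\omega/M$. Call the parameters *admissible* if
$$\xi_j\ge1,\quad\pi_j\xi_j^q\le1,\quad|\nu_j|\le\tfrac12,\quad|\delta_j|\le\omega',\quad|b|\le1,\quad0\le\rho\le1,\quad1\le\sigma^2\le2,$$
and if $\mathbb E\delta_j\xi_j=\mathbb E\delta_j\xi_j\nu_j=0$, with expectation over the type.

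The last two identities make $\varepsilon=\delta_jS+\sigma Z$ orthogonal to $X$, so $\beta^*=(1+b,\rho u)$. Given $j$, a unit linear form in $(S,G)$ is a multiple of $S$ plus an independent centered Gaussian. Its variance lies in $[1/2,3/2]$ and its $L_4$ norm is at most $2$. Since $\mathbb E\xi_j^q\le4$ and $M\ge4$, every admissible law belongs to $\mathcal P(s,\omega)$.

Let $Q$ be the law of $(j,S,Y)$. It does not depend on $u$, because
$$Y\mid(j,S)\sim\mathcal N\big(S\{\xi_j(1+b+\rho\nu_j)+\delta_j\},\ \sigma^2+\rho^2\xi_j^2(1-\nu_j^2)\big).\tag{9}$$
The *gap* between two parameter choices is the absolute difference of their values of $\sigma_Y^2$.

**Lemma 4.** *Let $m\ge0$, $p\ge n$ and $2\le s\le p^\zeta$. Consider two admissible choices with the same scales $\xi_j$, each satisfying*
$$n\rho^2+(n+m)\mathbb E\nu_j^2\le c_1d,\qquad c_1=(1-2\zeta)/16.\tag{10}$$
*Suppose that $\mathrm{TV}(Q^{\otimes n},Q'^{\otimes n})+m\,\mathrm{TV}(\pi,\pi')\le1/4$. Then, for large $n$, every estimator errs by at least half the gap with probability at least $1/4$, under one of the two choices and some $u$.*

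*Proof.* Take $s-1$ disjoint blocks of $\ell=\lfloor(p-1)/(s-1)\rfloor$ coordinates. Draw $u$ by placing the value $(s-1)^{-1/2}$ at one uniformly chosen coordinate of each block. Reveal the types to the statistician. For each parameter choice, define a reference law by replacing every $G$ with an independent standard Gaussian vector, leaving the other variables unchanged. We show that the mixture over $u$ is within $o(1)$ of this reference law in total variation.

Consider one labeled observation. The component of $G$ orthogonal to $u$ is standard Gaussian and independent of $(j,S,Y,u^\top G)$. Given $(j,S,Y)$, the variable $u^\top G$ is $\mathcal N(z,1-\kappa_j)$, where
$$\frac1{1-\kappa_j}=\frac1{1-\nu_j^2}+\frac{\rho^2\xi_j^2}{\sigma^2}.$$
Given $j$, the conditional mean $z$ is $\nu_jS$ plus an independent $\mathcal N(0,\kappa_j-\nu_j^2)$ variable. It is thus sub-Gaussian with variance proxy $\kappa_j$, so $\mathbb E(e^{xz^2}\mid j)\le(1-2x\kappa_j)^{-1/2}$ for $x\ge0$ with $2x\kappa_j<1$.

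Let $L_u$ be the likelihood ratio of this observation against the reference law, whose expectation we denote by $\mathbb E_0$. A Gaussian integral gives
$$\mathbb E_0(L_u^2\mid j)=(1-\kappa_j^2)^{-1/2}\,\mathbb E\{e^{z^2/(1+\kappa_j)}\mid j\}\le\frac1{1-\kappa_j}.$$
Hence $\mathbb E_0L_u^2-1\le4(\rho^2+\mathbb E\nu_j^2)$. Expanding $L_u$ in Hermite polynomials of $u^\top G$ yields
$$\mathbb E_0L_uL_{u'}=1+\sum_{l\ge1}w_l(u^\top u')^l,\qquad w_l\ge0,\quad\sum_{l\ge1}w_l=\mathbb E_0L_u^2-1.$$
Because $u^\top u'\in[0,1]$, this is at most $1+4(\rho^2+\mathbb E\nu_j^2)u^\top u'$. The same bound holds for an unlabeled observation with $\rho=0$.

For independent draws $u,u'$, the variable $(s-1)u^\top u'$ is binomial with parameters $s-1$ and $1/\ell$. By (10), the second moment of the mixture likelihood ratio is at most
$$\mathbb E\exp(4c_1d\,u^\top u')\le\exp(sp^{8c_1}/\ell)\le\exp(2p^{2\zeta-1+8c_1})\to1.$$
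This proves the approximation. The two reference laws are within $1/4$ in total variation, so the two mixtures are within $1/4+o(1)$. The test that picks the value of $\sigma_Y^2$ nearer to the estimate therefore has error probabilities summing to at least $3/4-o(1)$. ∎

**Proof of Theorem 1.** *Upper bound.* We use Theorem 2, which is proved below. If $d>c_0n$, take $\hat\beta=0$ and $\psi=0$. The error is $O_P(n^{-\gamma})$ by Lemma 1, and $r\asymp1$.

Otherwise use Lemma 3, so that $r_n=\bar r_n=r$. If $m<nd$, take the linear instrument. If $m\ge nd$, take the bounded instrument with $\mathcal A=\mathcal A_s$ and
$$T=\max\{T_0,\ r^{-1/2},\ (\omega\sqrt n/r)^{2/(q+2)}\}.$$
Let $\mathcal R'$ be the sum of the last four terms of (5). In both cases, substitution in Theorem 2 gives
$$\mathcal E\lesssim\mathcal R'+n^{-1/2}r^{(q-2)/4}.\tag{11}$$
Since $\phi_1$ is centered with bounded variance, the error is $O_P(\mathcal R)$.

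*Lower bound.* It suffices to obtain each term from Lemma 4. Let $c_2>0$ be a sufficiently small constant. We use type $0$ with $\xi_0=1$, and type $1$ with probability $\pi$ and $\xi_1=\pi^{-1/q}$. Note that $\pi\xi_1^2=\pi^\gamma$. Unless stated otherwise, $\rho=c_2r$, $\sigma=1$ and $b=\nu_j=\delta_j=0$. Then $n\rho^2\le c_2^2d$, so (10) needs further attention only in (iii). The gaps follow from (9).

(i) Use only type $0$, with $\rho=0$. Compare $\sigma^2=1$ with $\sigma^2=1+c_2n^{-1/2}$. The Kullback–Leibler divergence between the $n$-fold laws is $O(c_2^2)$, and the gap is $c_2n^{-1/2}$.

(ii) Take $\rho=0$ and $\pi=c_2/m$. Compare this with the choice that gives type $1$ probability zero. The total variation terms sum to at most $2c_2$, and the gap is $\pi^\gamma-\pi\asymp m^{-\gamma}$.

(iii) Take $\pi=c_2\min(1/n,d/m)$ and compare $\nu_1=1/2$ with $\nu_1=-1/2$. Here $(n+m)\mathbb E\nu_j^2\le c_2d$. The laws $Q$ differ only on type $1$, so their $n$-fold products are within $n\pi\le c_2$. The gap is $2\rho\pi^\gamma$, which has the order of the third term.

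(iv) Take $\pi=c_2/n$ and compare $(\rho,\sigma^2)=(c_2r,1)$ with $(0,1+c_2^2r^2)$. Again the laws $Q$ differ only on type $1$. The gap is $c_2^2r^2(\pi^\gamma-\pi)\asymp r^2n^{-\gamma}$.

(v) Put $t=\{n\omega'^2/(c_2\rho^2)\}^{1/(q+2)}$. If $t<2$, then $\omega\lesssim r/\sqrt n$ and the fifth term is $O(n^{-1/2})$. Otherwise take $\pi=t^{-q}$, so that $\xi_1=t$. Compare the default choice with
$$b=\frac{\pi t\omega'}{\mathbb E\xi_j^2},\qquad\delta_0=-b,\qquad\delta_1=\omega'-bt.$$
This choice is admissible because $0\le bt\le\omega'$ and $\mathbb E\delta_j\xi_j=0$. In (9), the only change is that the mean on type $1$ moves from $St$ to $S(t+\omega')$. The divergence between the $n$-fold laws is at most $n\pi\omega'^2/(2\rho^2t^2)=c_2/2$. The gap is at least $2\omega't^{1-q}$, which has the order of the fifth term.

Pinsker's inequality supplies the total variation bounds in (i) and (v). In each of (i), (iv) and (v), the law of $X$ is the same for both choices and all $u$. This proves the last assertion. ∎

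**Proof of Theorem 2.** Fix a fold, and let $\mathbb U$ denote the average over its ordered pairs. Substituting $\hat e=e+\Delta^\top D$ in (1) gives
$$\hat\sigma_Y^{2(k)}-\sigma_Y^2=\mathbb U\big(\tfrac12e^2+e\beta^{*\top}D\big)-\sigma_\varepsilon^2+R_1+\dots+R_5,\tag{12}$$
where
$$R_1=\hat\beta^\top(\hat C-C)\hat\beta,\qquad R_2=\tfrac12(\mathbb U-\mathbb E)(\Delta^\top D)^2,\qquad R_3=(\mathbb U-\mathbb E)\{\psi(D)\Delta^\top D\},$$
$$R_4=-\Delta^\top\Gamma(\psi),\qquad R_5=\mathbb U\big[e\{\psi(D)-\hat\beta^\top D\}\big].$$
The leading part of (12) equals
$$\frac1N\sum_{i\in I_k}\phi_i-\frac1{N(N-1)}\sum_{i\ne j\in I_k}\varepsilon_i\{\varepsilon_j+2\beta^{*\top}(X_j-\mu)\}.$$
The second term is a degenerate U-statistic whose kernel has a bounded second moment, so it is $O_P(n^{-1})$.

The slope $\hat\beta$ is independent of the unlabeled sample, and $(\hat\beta,\psi)$ is independent of the fold. We may therefore apply Lemma 1 conditionally. With $\alpha=q/2$, it gives $R_1=O_P(m^{-\gamma})$ and $R_2=O_P(\|\Delta\|_2^2n^{-\gamma})$.

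For the linear instrument, $R_4=R_5=0$, and the same lemma gives $R_3=O_P(r_nn^{-\gamma})$. This also bounds $R_2$, since $\|\Delta\|_2\le2M$.

For the bounded instrument, Lemma 1 with $\alpha=2$ and Lemma 2(a) give
$$R_3=O_P(r_nT^{2-q/2}n^{-1/2}),\qquad R_5=O_P(\omega T^{1-q}+T^{1-q/2}n^{-1/2}).$$
Lemma 2(a) also gives $\|\Gamma(\psi)\|_2\lesssim1$. Consequently,
$$|R_4|\le|\Delta|_{\mathcal A}\max_{a\in\mathcal A}|a^\top\Gamma(\psi)|+O(n^{-1}).$$
Apply Lemma 2(b) and average over the folds. ∎

**Proof of Theorem 3.** Conditions 1 and 2 bound $\mathbb E|\varepsilon\beta^{*\top}(X-\mu)|^q$. Hence $\phi_1$ has a bounded moment of order greater than two. Asymptotic normality follows from Theorem 2 and Lyapunov's theorem. The same moment bound shows that the sample variance of the $\phi_i$ in a fold is $v+o_P(1)$. It remains to prove
$$\frac1N\sum_{i\in I_k}(\hat\phi_i-\phi_i-2\sigma_\varepsilon^2)^2=o_P(1).\tag{13}$$

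Write the kernel $h_{ij}$ as
$$h=(e^2+2e\beta^{*\top}D)+(\Delta^\top D)^2+2\psi(D)\Delta^\top D+2e\{\psi(D)-\hat\beta^\top D\}.$$
The first part has a bounded second moment, and its mean given observation $i$ is $\phi_i+2\sigma_\varepsilon^2$. Its average over $j\ne i$ differs from that mean by $O(N^{-1/2})$ in $L_2$.

For any of the other parts $f$, let $\bar f_i$ be its average over $j\ne i$. For $1\le\alpha\le2$, we have $\|\bar f_i\|_{L_\alpha}\le\|f\|_{L_\alpha}$. Therefore
$$\frac1N\sum_i\bar f_i^2\le\frac1N\Big(\sum_i|\bar f_i|^\alpha\Big)^{2/\alpha}=O_P\big\{N\,(N^{1/\alpha-1}\|f\|_{L_\alpha})^2\big\}.$$
With the exponents used for $R_2,R_3,R_5$ above, this is $O_P(n\mathcal E^2)=o_P(1)$. This proves (13).

Finally, $\mathcal R'=o(n^{-1/2})$ forces $r\to0$, because $\gamma<1/2$. The last assertion then follows from (11). ∎

**Proof of Theorem 4.** *Upper bound.* If $d>c_0n$, the sample variance attains (7). Otherwise use Lemma 3, and replace $\hat C$ by $C$ so that $R_1=0$. The linear instrument has error $O_P(n^{-1/2}+rn^{-\gamma})$.

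For the other branch of the minimum, split the labeled sample into three parts. Compute $\hat\beta$ from the first. Run the recursion on the covariates of the second, with $\mathcal A=\mathcal A_s$ and feedback
$$g_t(a)=2a^\top C\hat\beta-\psi_t(D_t)a^\top D_t.$$
Lemma 2(b) applies with $\alpha=2$, $B\asymp T^{4-q}$ and $J\asymp n$. Taking $\eta=\{\log|\mathcal A_s|/(JB)\}^{1/2}$ bounds the imbalance along $\mathcal A_s$ by $O_P(rT^{2-q/2})$.

Use the third part as the single fold in (12). Since $n^{-1/2}\le r$, the bounds in the proof of Theorem 2 give error
$$O_P(n^{-1/2}+r^2T^{2-q/2}+\omega T^{1-q}).$$
Take $T=\max\{T_0,(\omega/r^2)^{2/(q+2)}\}$, and use whichever of the two estimators has the smaller bound.

*Lower bound.* We apply Lemma 4 with $m=0$ to two choices indexed by $\iota=\pm1$. They have the same $\pi_j$ and $\xi_j$, and both satisfy $\mathbb E\xi_j^2\nu_j=0$. Thus $\mu=0$ and $C=(\mathbb E\xi_j^2)I$ for both choices and all $u$, so the supplied moments carry no information. Set $\rho=c_2r$ and $\sigma=1$. Include a rare type $*$ with $\pi_*=c_2/n$ and $\xi_*=\pi_*^{-1/q}$.

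First use only type $*$ and a type $0$ with $\xi_0=1$. Put $a=\min(\rho,\pi_*^\gamma/2)$ and
$$\nu_0=-\iota a,\qquad\nu_*=\iota(1-\pi_*)a\pi_*^{-\gamma},\qquad b=\iota\rho a,\qquad\delta_j=0.$$
These choices are admissible, and (10) follows from $\mathbb E\nu_j^2\le\rho^2+\pi_*$. Because $b+\rho\nu_0=0$, the laws (9) agree on type $0$. Their $n$-fold products are therefore within $c_2$. The gap is
$$4\pi_*^\gamma(|b|+\rho|\nu_*|)\gtrsim\rho a\asymp r\min(r,n^{-\gamma}).\tag{14}$$

Next put
$$t=\min\{(\omega'/\rho^2)^{2/(q+2)},\ (\pi_*^\gamma/\rho)^{2/(4-q)}\}.$$
If $t<1$, then $\omega\lesssim r^2$ or $n^{-\gamma}\lesssim r$. In either case, (14) already has the order of the minimum in (7). If $t\ge1$, define
$$\pi_1=\tfrac14t^{-q},\qquad\pi_0=1-\pi_1-\pi_*,\qquad w=\pi_0+\pi_1t^2\ge\tfrac12,$$
$$a=\rho t^{q/2},\qquad\lambda=\pi_1t^2a=\tfrac14\rho t^{2-q/2},\qquad b=\iota\rho\lambda/w,$$
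and use the following four types.

| Type | $\pi_j$ | $\xi_j$ | $\nu_j$ | $\delta_j$ |
|---|---|---|---|---|
| $0_\pm$ | $\pi_0/2$ each | $1$ | $\pm\rho$ | $-b\pm\lambda a/w$ |
| $1$ | $\pi_1$ | $t$ | $-\iota a$ | $(\iota\rho a-b)t$ |
| $*$ | $\pi_*$ | $\pi_*^{-1/q}$ | $\iota\lambda\pi_*^{-\gamma}$ | $0$ |

Since $a-\lambda/w=a\pi_0/w$, we have
$$\mathbb E\xi_j^2\nu_j=-\iota\lambda+\iota\lambda=0,\qquad\mathbb E\delta_j\xi_j=\iota\rho\lambda-bw=0,$$
$$\mathbb E\delta_j\xi_j\nu_j=\pi_0\rho\lambda a/w-\rho\lambda(a-\lambda/w)=0.$$
The definition of $t$ gives $4\lambda\le\pi_*^\gamma$. Hence $|\nu_*|\le1/4$, $|b|\le1$, and
$$a^{(4-q)/q}=4\lambda\rho^{-2\gamma}\le(\pi_*/\rho^2)^\gamma\to0,$$
because $nr^2\to\infty$. Moreover,
$$|\delta_1|\le\rho at=\rho^2t^{1+q/2}\le\omega',\qquad|\delta_{0_\pm}|\le4\lambda a=\rho^2t^2\le\omega'.$$
The choices are therefore admissible for large $n$, and (10) follows from $\mathbb E\nu_j^2\le2\rho^2+\pi_*$.

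In (9), the variances do not depend on $\iota$. The coefficient of $S$ is $1\pm(\rho^2+\lambda a/w)$ on types $0_\pm$ and $t$ on type $1$, and these do not depend on $\iota$ either. The two laws $Q$ thus differ only on type $*$, and their $n$-fold products are within $c_2$. The gap is
$$4\pi_*^\gamma(|b|+\rho|\nu_*|)\ge4\rho\lambda=\rho^2t^{2-q/2}\asymp\min\Big\{rn^{-\gamma},\ \omega^{\frac{4-q}{q+2}}r^{\frac{4(q-1)}{q+2}}\Big\}.$$
Together with (14) and construction (i) in the proof of Theorem 1, this gives (7). ∎
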